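\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.25in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Agg}{\textnormal{\textsc{Agg}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Exact Learning Rate Threshold for Byzantine Resilient Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Roberts and Smyth proved that, under expected smoothness, Byzantine resilient SGD converges for square summable learning rates, with a bound of the same form as for ordinary SGD. We ask whether an adversary who respects the resilience condition can shrink the set of learning rates that work. It can. For every aggregation rule in a class containing Krum, the medians and Bulyan, one node that only changes the sign of its own noise can turn almost sure convergence on a convex problem into divergence, without altering either quantity in the definition of resilience. We also find the exact threshold in terms of the angle $\gamma$ between the expected aggregate and the gradient. If the curvature of the objective lies in $[-\mu,L]$ and the aggregate has expected smoothness constant $A'$, then the learning rate $c/\sqrt{k+1}$ changes from safe to unsafe when $c^2A'L(\mu+L\tan^2(\gamma/2))/(\mu+L)$ crosses $1/2$. For $\mu>0$ we obtain the threshold for all non-increasing learning rates that tend to zero, and the optimal rate exponent for $c/\sqrt{k+1}$.
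\end{abstract}

\section{Introduction}
A server that trains a model from gradients supplied by many nodes must allow for some of those nodes being faulty or hostile. Byzantine Resilient SGD (BRSGD), due to Blanchard et al.~\cite{BEGS}, does so by combining the gradients with a robust aggregation rule. The rule is called resilient if its expected output is sufficiently correlated with the true gradient, and its moments are controlled by those of an honest gradient.

Roberts and Smyth \cite{RS} analyzed BRSGD under expected smoothness \cite{KR}, which lets the gradient noise grow with the objective value. Their bound contains the factor $\exp(LA'\sum_k\alpha_k^2)$, where $\alpha_k$ are the learning rates, $L$ is the smoothness constant and $A'$ measures the growth of the noise. They therefore assume $\sum_k\alpha_k^2<\infty$, and leave other learning rates for future work. This excludes the common choice $\alpha_k=c/\sqrt{k+1}$.

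The same factor appears in the analysis of SGD with no adversary \cite{KR}. This suggests that once resilience holds, an attack has no further effect on convergence. We ask whether that is true: \emph{with the resilience and noise constants held fixed, which learning rates can an adversary make unsafe?}

\paragraph{Related Work}
Iterations whose expected direction is correlated with the gradient go back to Polyak and Tsypkin \cite{PT}. For unbiased SGD under expected smoothness, Khaled and Richt\'arik \cite{KR} prove a bound containing $(1+LA\alpha_0^2)^K$ for $K$ steps of constant size, and control it by making the step depend on $K$. Almost sure results for square summable learning rates are given in \cite{SGD,LM}, and upper bounds for biased estimators in \cite{AS,DMSR}.

On the negative side, Drori and Shamir \cite{DS} give lower bounds for SGD with bounded variance. Exponential growth caused by learning rates that are initially or permanently too large is shown in \cite{YLFH} and \cite[Proposition 9.5]{Wu}. The growth studied here persists as $\alpha_k\to0$.

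Small perturbations hidden in the honest noise are known to defeat many aggregation rules \cite{BBG}, and Karimireddy et al.~\cite{KHJ} show that permutation invariant methods cannot reach arbitrary accuracy under attack. Those attacks are not required to preserve resilience. El Mhamdi et al.~\cite{EGR} observe that resilience leaves an adversary room to steer training towards poor models. We are not aware of earlier work that determines how an attack which preserves resilience changes the admissible learning rates.

\paragraph{Contributions}
Let the curvature of the objective lie in $[-\mu,L]$, and let the expected aggregate make an angle of at most $\gamma$ with the gradient. The setting of \cite{RS} is $\mu=L$ and $\gamma=\pi/2$. We show that the factor above should be replaced by $\exp(\kappa A'\sum_k\alpha_k^2)$, where
\begin{equation}\label{eq_kappa}
\kappa:=L\,\frac{\mu+L\tan^2(\gamma/2)}{\mu+L}.
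\end{equation}
Every larger constant gives a valid bound (Theorem~\ref{thm_upper}), and no smaller one does (Theorems~\ref{thm_convex} and \ref{thm_ladder}). Negative curvature and the adversary thus contribute additively. For convex objectives the whole effect is due to the adversary, and when $\gamma=\pi/2$ convexity gives no protection.

The worst case is reached by a very weak attack. Theorem~\ref{thm_single} shows that one Byzantine node among any number of honest ones attains the threshold for $\kappa=L$, against each of the standard rules from \cite{BEGS,XKG,EGR}. Without that node's interference, the same algorithm converges almost surely on the same problem.

In particular, under the assumptions of \cite{RS}, the learning rate $c(k+1)^{-p}$ with $p\in(0,1]$ guarantees convergence if and only if $p>1/2$, or $p=1/2$ and $LA'c^2\le1/2$.

\paragraph{Structure}
Section~\ref{sec_model} recalls the algorithm and the existing theory. Section~\ref{sec_convergence} proves the upper bound and Section~\ref{sec_divergence} constructs the matching examples. Section~\ref{sec_rate} specializes both to polynomial learning rates, and Section~\ref{sec_conclusion} concludes.

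\paragraph{Notation}
Norms and inner products are Euclidean, and $\sgn(0):=1$. In the definition of a random vector, $\pm$ denotes a fair sign independent of everything else.

\section{Problem \& Byzantine Resilient SGD}\label{sec_model}
\subsection{Model Problem and Algorithm}
We minimize $F:\R^d\to\R$ using $m$ nodes, from a deterministic point $w_0$. At iteration $k$, each honest node sends an independent sample of a stochastic gradient $G(w_k)$, and each Byzantine node sends any vector it likes. The server applies a rule $\Agg$ to the $m$ vectors, obtains $A_k$, and sets
\[
w_{k+1}=w_k-\alpha_kA_k.
\]
We write $g_k:=\nabla F(w_k)$, and $\E_k$ for expectation conditional on the history before iteration $k$. The lower bound on $F$ is normalized to zero.

\begin{assumption}[Curvature]\label{ass_F}
The function $F$ is non-negative, $\nabla F$ is $L$-Lipschitz, and $F+\frac{\mu}{2}\|\cdot\|^2$ is convex, where $\mu\in[0,L]$.
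\end{assumption}

The last condition always holds with $\mu=L$, and $\mu=0$ is the convex case. We will use the standard consequence $\|\nabla F\|^2\le2LF$.

\begin{assumption}[Expected Smoothness]\label{ass_G}
There are $A,B,C\ge0$ such that $\E_k[G(w_k)]=g_k$ and $\E_k\|G(w_k)\|^2\le2AF(w_k)+B\|g_k\|^2+C$ for all $k$.
\end{assumption}

\begin{assumption}[$\alpha$-Byzantine Resilience]\label{ass_res}
There are $\alpha\in[0,\pi/2)$ and $E>0$ such that $\langle\E_k[A_k],g_k\rangle\ge(1-\sin\alpha)\|g_k\|^2$ and $\E_k\|A_k\|^2\le E\,\E_k\|G(w_k)\|^2$ for all $k$.
\end{assumption}

The definition in \cite{BEGS} also bounds third and fourth moments. We use the version that suffices in \cite{RS}. These two assumptions give
\begin{align}
\langle\E_k[A_k],g_k\rangle&\ge\rho\|g_k\|^2,\label{eq_mean}\\
\E_k\|A_k\|^2&\le2A'F(w_k)+B'\|g_k\|^2+C',\label{eq_moment}
\end{align}
with $\rho=1-\sin\alpha$ and $(A',B',C')=(AE,BE,CE)$. Our results are stated for any constants $\rho,A'>0$ and $B',C'\ge0$ for which \eqref{eq_mean} and \eqref{eq_moment} hold.

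\subsection{Existing Convergence Theory}
\begin{theorem}[Theorem 3.4 and Corollary 4.1, \cite{RS}]\label{thm_old}
Let Assumptions~\ref{ass_F}--\ref{ass_res} hold. Let $\alpha_k$ be non-increasing, with $\alpha_0\le\rho/(LB')$, $\sum_k\alpha_k^2<\infty$ and $k\alpha_{k-1}\to\infty$. Then
\begin{equation}\label{eq_goal}
\lim_{K\to\infty}\ \min_{k<K}\E\|g_k\|=0.
\end{equation}
For $\alpha_k=\rho(k+1)^{-p}/(LB')$ with $p\in(1/2,1)$, the minimum is $\bigO(K^{-(1-p)/2})$.
\end{theorem}

Our aim is to determine when \eqref{eq_goal} holds without square summability.

\section{New Convergence Analysis}\label{sec_convergence}
Condition \eqref{eq_mean} does not restrict the part of $\E_k[A_k]$ orthogonal to the gradient, even when $\alpha=0$. We measure that part by a second angle.

\begin{assumption}[Bias Angle]\label{ass_angle}
There is $\gamma\in(0,\pi/2]$ such that, for all $k$,
\[
\langle\E_k[A_k],g_k\rangle\ge\cos(\gamma)\,\|\E_k[A_k]\|\,\|g_k\|.
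\]
\end{assumption}

For $\gamma=\pi/2$ this follows from \eqref{eq_mean}, so no generality is lost. A relative bias bound $\|\E_k[A_k]-g_k\|\le\sin(\gamma)\|g_k\|$ also implies it. Throughout, $t:=\tan(\gamma/2)$ and $\kappa$ is given by \eqref{eq_kappa}. Note that $\cos\gamma=(1-t^2)/(1+t^2)$.

\begin{assumption}[Learning Rates]\label{ass_lr}
The sequence $\alpha_k>0$ is non-increasing, tends to zero, and has infinite sum.
\end{assumption}

Define
\[
T_k:=\sum_{j<k}\alpha_j,\qquad Q_k:=\sum_{j<k}\alpha_j^2,\qquad Z_K(s):=\sum_{k<K}\alpha_ke^{-sQ_k}.
\]
The threshold will be expressed through the abscissa of convergence
\[
s_*:=\inf\{s>0:Z_\infty(s)<\infty\}\in[0,\infty].
\]
Square summable learning rates have $s_*=\infty$.

Our Lyapunov function is the Moreau envelope. Its use for stochastic methods is due to Davis and Drusvyatskiy \cite{DD}, and it also appears in recent exact analyses of convex SGD \cite{GS,CR}. The envelope has a smaller upper curvature than $F$, but its gradient is rotated away from $\nabla F$. We will smooth as much as the adversary's angle permits.

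\begin{lemma}\label{lem_env}
Let Assumption~\ref{ass_F} hold, and let $\lambda>0$ satisfy $\lambda\mu<1$. Put $a_-:=1-\lambda\mu$, $a_+:=1+\lambda L$ and
\[
\Phi(w):=\min_y\Big\{F(y)+\frac{\|w-y\|^2}{2\lambda}\Big\}.
\]
Fix $w$, let $y$ be the minimizer, and write $P:=(w-y)/\lambda$ and $g:=\nabla F(w)$. Then
\begin{gather}
0\le\Phi(w)\le F(w)\le\Phi(w)+\lambda\langle g,P\rangle,\label{eq_env1}\\
\Phi(w+h)\le\Phi(w)+\langle P,h\rangle+\frac{L}{2a_+}\|h\|^2\quad\text{for all }h,\label{eq_env2}\\
\Big\|g-\frac{a_++a_-}{2}P\Big\|\le\frac{a_+-a_-}{2}\|P\|.\label{eq_env3}
\end{gather}
\end{lemma}
\begin{proof}
The function being minimized is strongly convex, so $y$ exists, is unique, and satisfies $\nabla F(y)=P$. The first two inequalities in \eqref{eq_env1} are immediate. The third follows from $F(y)\ge F(w)+\langle g,y-w\rangle-\frac\mu2\|w-y\|^2$ and $\mu<1/\lambda$.

For \eqref{eq_env2}, use the trial point $y+\theta h$ with $\theta=1/a_+$. By $L$-smoothness,
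\begin{align*}
\Phi(w+h)&\le F(y)+\theta\langle P,h\rangle+\frac{L\theta^2}{2}\|h\|^2+\frac{\|\lambda P+(1-\theta)h\|^2}{2\lambda}\\
&=\Phi(w)+\langle P,h\rangle+\frac12\Big(L\theta^2+\frac{(1-\theta)^2}{\lambda}\Big)\|h\|^2,
\end{align*}
and the last bracket equals $L/a_+$.

Finally, $F+\frac\mu2\|\cdot\|^2$ is convex and $(L+\mu)$-smooth, so its gradient is cocoercive. With $x:=w-y=\lambda P$ and $\Delta:=g-P+\mu x$, this says $\|\Delta\|^2\le(L+\mu)\langle\Delta,x\rangle$. Equivalently, $\|\Delta-\frac{L+\mu}{2}x\|\le\frac{L+\mu}{2}\|x\|$, which is \eqref{eq_env3}.
\end{proof}

We now combine the lemma with the weighted telescoping argument of \cite{KR,RS}.

\begin{theorem}\label{thm_upper}
Let \eqref{eq_mean}, \eqref{eq_moment} and Assumptions~\ref{ass_F}, \ref{ass_angle} and \ref{ass_lr} hold. For every $s>\kappa A'$, and also for $s=LA'$, we have
\begin{equation}\label{eq_upper}
\sum_{k=0}^\infty\alpha_ke^{-sQ_k}\,\E\|g_k\|^2<\infty,\qquad\text{and so}\qquad\min_{k<K}\E\|g_k\|^2=\bigO\Big(\frac1{Z_K(s)}\Big).
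\end{equation}
In particular, if $\kappa A'<s_*$, then \eqref{eq_goal} holds and $\liminf_k\|g_k\|=0$ almost surely.
\end{theorem}
\begin{proof}
By smoothness, \eqref{eq_mean}, \eqref{eq_moment} and $\|g_k\|^2\le2LF(w_k)$, induction shows that $\E[F(w_k)]<\infty$ for every $k$.

Suppose first that $\gamma<\pi/2$ and $s>\kappa A'$. Let $\lambda_*:=(1-t^2)/(\mu+Lt^2)$. Direct calculation gives
\[
\frac{1-\lambda_*\mu}{1+\lambda_*L}=t^2,\qquad\frac{L}{1+\lambda_*L}=\kappa.
\]
We can therefore choose $\lambda\in(0,\lambda_*)$ with $LA'/a_+\le s$, and then $a_-/a_+>t^2$.

Apply Lemma~\ref{lem_env} at $w_k$, and call the resulting vector $P_k$. By \eqref{eq_env3},
\[
a_-\|P_k\|\le\|g_k\|\le a_+\|P_k\|.
\]
If $g_k\ne0$, then \eqref{eq_env3} also shows that the angle between $P_k$ and $g_k$ is at most the angle $\beta\in(0,\pi/2)$ defined by
\[
\sin\beta=\frac{a_+-a_-}{a_++a_-}<\frac{1-t^2}{1+t^2}=\cos\gamma.
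\]
Hence the angle between $P_k$ and $\E_k[A_k]$ is at most $\beta+\gamma<\pi/2$. Since \eqref{eq_mean} gives $\|\E_k[A_k]\|\ge\rho\|g_k\|$, we obtain
\[
\langle P_k,\E_k[A_k]\rangle\ge c_1\|g_k\|^2,\qquad c_1:=\frac{\rho\cos(\beta+\gamma)}{a_+}>0.
\]
This also holds if $g_k=0$, because then $P_k=0$.

By \eqref{eq_env1}, $F(w_k)\le\Phi(w_k)+\lambda\|g_k\|^2/a_-$. Set $V_k:=\Phi(w_k)+C'/(2A')\ge0$. Then \eqref{eq_env2} and \eqref{eq_moment} give
\begin{equation}\label{eq_rec}
\E_k[V_{k+1}]\le(1+s\alpha_k^2)V_k-(c_1-c_2\alpha_k)\alpha_k\|g_k\|^2,
\end{equation}
where $c_2:=\frac{L}{2a_+}(B'+2A'\lambda/a_-)$. In the remaining cases $s\ge LA'$. There, as in \cite{RS}, \eqref{eq_rec} follows directly from smoothness, with $F$ in place of $\Phi$, $c_1=\rho$ and $c_2=LB'/2$.

Choose $k_0$ with $c_2\alpha_{k_0}\le c_1/2$. Multiply \eqref{eq_rec} by $e^{-sQ_{k+1}}$, use $1+s\alpha_k^2\le e^{s\alpha_k^2}$, take expectations and sum. This gives
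\[
\frac{c_1}{2}\sum_{k\ge k_0}\alpha_ke^{-sQ_{k+1}}\,\E\|g_k\|^2\le\E[V_{k_0}]<\infty.
\]
As $Q_{k+1}\le Q_k+\alpha_0^2$, we get \eqref{eq_upper}.

If $\kappa A'<s_*$, take $s$ strictly between them, so that $Z_\infty(s)=\infty$. Then \eqref{eq_goal} follows from Jensen's inequality. Also $\sum_k\alpha_ke^{-sQ_k}\|g_k\|^2$ is finite almost surely, which forces $\liminf_k\|g_k\|=0$.
\end{proof}

An unbiased aggregate satisfies Assumption~\ref{ass_angle} for every $\gamma>0$. The limit of $\kappa$ as $\gamma\to0$, which is at most $L/2$ and vanishes for convex $F$, is therefore the baseline against which the attacks below should be compared.

\section{Divergence Analysis}\label{sec_divergence}
We now show that $\kappa$ cannot be reduced. We will twice use the following strong law. If $\zeta_k$ are martingale differences with $\E[\zeta_k^2]=\bigO(\alpha_k)$, then
\begin{equation}\label{eq_slln}
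\frac1{T_k}\sum_{j<k}\zeta_j\to0\quad\text{almost surely}.
\end{equation}
Indeed, $\sum_k\alpha_k/T_{k+1}^2<\infty$, so $\sum_k\zeta_k/T_{k+1}$ converges almost surely, and Kronecker's lemma applies.

Our convex examples use the Huber function
\[
H(v):=\begin{cases}Lv^2/2,&|v|\le1/L,\\|v|-1/(2L),&|v|>1/L.\end{cases}
\]

\subsection{A Single Byzantine Node}
We only need to know how the aggregation rule treats collinear inputs.

\begin{assumption}\label{ass_line}
There is a Borel function $\cA:\R^m\to\R$, bounded on bounded sets, such that for all $g,e\in\R^d$ and $x\in\R^m$,
\[
\Agg(g+x_1e,\ldots,g+x_me)=g+\cA(x)e.
\]
\end{assumption}

This holds for the mean, the trimmed mean, Krum, the geometric and marginal medians, the mean-around-median and Bulyan. Here ties are broken by node index, and an interval of medians is represented by its midpoint. On a line, these rules use only averages, symmetric order statistics and comparisons of distances. Reparametrizing the line shows that
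\begin{equation}\label{eq_equiv}
\cA(-x)=-\cA(x),\qquad\cA(x+\theta\mathbf 1)=\cA(x)+\theta.
\end{equation}

Let $X_1,\ldots,X_m$ be independent with density $\psi(x)=\frac{15}{16}\max\{1-x^2,0\}^2$. The next lemma uses the classical differentiation identity behind the Cram\'er--Rao inequality.

\begin{lemma}\label{lem_flip}
Let Assumption~\ref{ass_line} hold. There are an index $i$ and a Borel function $\chi:[-1,1]\to\{-1,1\}$ such that
\[
Y:=\cA(X_1,\ldots,\chi(X_i)X_i,\ldots,X_m)
\]
has positive mean, and $|Y|$ has the same law as $|\cA(X)|$.
\end{lemma}
\begin{proof}
Let $h_i(x)$ be the expectation of $\cA(X)$ when $X_i$ is replaced by $x$. By \eqref{eq_equiv} and the symmetry of $\psi$, each $h_i$ is odd, $\E[\cA(X)]=0$, and
\[
\theta=\E[\cA(X+\theta\mathbf 1)]=\int\cA(x)\prod_{j=1}^m\psi(x_j-\theta)\,dx.
\]
Since $\psi$ is $C^1$ with compact support, we may differentiate at $\theta=0$ to get $1=-\sum_i\int_{-1}^1h_i\psi'$. So some $h_i$ is nonzero on a subset of $[-1,1]$ of positive measure. With $\chi:=\sgn h_i$ we have $\E[Y]=\E|h_i(X_i)|>0$.

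Finally, the law of $|\cA|$ is the same whether its $i$th input is fixed at $x$ or at $-x$, as we see by changing the signs of all the other inputs.
\end{proof}

\begin{theorem}\label{thm_single}
Let $\Agg$ satisfy Assumption~\ref{ass_line}, and let $A'>0$ and $\delta\in(0,1)$. Let $\alpha_k=c(k+1)^{-p}$, where either $0<p<1/2$, or $p=1/2$ and $LA'c^2>1/2$. Consider the convex objective
\[
F(u,v):=\frac L2u^2+H(v)\quad\text{on }\R^2.
\]
There are a starting point, honest gradients satisfying Assumption~\ref{ass_G} with $B=1$ and $C=0$, and an attack by one node with the following properties.
\begin{enumerate}
\item With or without the attack, $\langle A_k,g_k\rangle=\|g_k\|^2$, Assumption~\ref{ass_res} holds with $\alpha=0$, and \eqref{eq_moment} holds with constants $(A',1,0)$. The attack does not change the conditional law of $\|A_k\|$ given $w_k$.
\item Without the attack, $w_k$ converges almost surely to the minimizer.
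\item With the attack, with probability at least $1-\delta$, we have $\|g_k\|\ge1$ for all $k$ and $F(w_k)\to\infty$. In particular, \eqref{eq_goal} fails.
\end{enumerate}
\end{theorem}

In the construction, noise tangent to the level sets raises $F$ through the curvature in $u$. Gradient steps would normally undo this. The attacker instead pushes $u$ towards zero along the level set, which transfers the increase to $v$. The noise level depends on $k$, and Remark~\ref{rem_clock} removes that dependence.

\begin{proof}
Take $Y$ from Lemma~\ref{lem_flip}. Let $b:=\E[Y]>0$ and $\sigma^2:=\E[Y^2]$, and let $R$ be a bound on $|Y|$. The product $\alpha_kT_k$ tends to $\infty$ if $p<1/2$, and to $2c^2$ if $p=1/2$. In both cases the limit exceeds $1/(LA')$. We may therefore fix a small $\eta\in(0,1)$ and a large $N$ such that $\Lambda:=LN\sigma^2/2-4>0$ and
\begin{equation}\label{eq_budget}
\frac{\sigma^2N(1+\eta^2)}{\alpha_k}\le2A'\Lambda T_k
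\end{equation}
for all large $k$. Put $U:=\eta/L$ and $\omega_k:=\sqrt{N\alpha_k}$. Since $\omega_k$ decays polynomially, there is $k_0$ such that \eqref{eq_budget} holds for $k\ge k_0$, and
\begin{equation}\label{eq_k0}
L\alpha_{k_0}\le1,\qquad R\omega_{k_0}\le\frac U2,\qquad\sum_{j\ge k_0}\exp\Big(-\frac{bU}{R^2\omega_j}\Big)\le\frac\delta2.
\end{equation}

\emph{The gradients and the attack.}
Write $w_k=(u_k,v_k)$ and $e_k:=\sgn(u_k)(H'(v_k),-Lu_k)$. This vector is orthogonal to $g_k$ and has the same norm. Set $\nu_k:=0$ if $k<k_0$ or $g_k=0$, and otherwise
\begin{equation}\label{eq_nu}
\nu_k:=\min\Big\{\frac{\omega_k}{\alpha_k},\ \frac{\sqrt{2A'F(w_k)}}{\sigma\|g_k\|}\Big\}.
\end{equation}
Node $j$ computes $g_k+X_j\nu_ke_k$ with a fresh sample $X_j$. This satisfies Assumption~\ref{ass_G} with $A=A'\E[X_1^2]/\sigma^2$, $B=1$ and $C=0$. In the attack, node $i$ replaces $X_i$ by $\chi(X_i)X_i$. Thus
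\[
A_k=g_k+Y_k\nu_ke_k,\qquad\|A_k\|^2=(1+Y_k^2\nu_k^2)\|g_k\|^2,
\]
where the $Y_k$ are independent copies of $Y$ with the attack, and of $\cA(X)$ without it. Part 1 follows, with $E=\max\{1,\sigma^2/\E[X_1^2]\}$.

\emph{Without the attack.}
Now $\E_k[A_k]=g_k$, and convexity gives $\langle g_k,w_k\rangle\ge F(w_k)$. Hence
\[
\E_k\|w_{k+1}\|^2\le\|w_k\|^2-2\alpha_k\big(1-(L+A')\alpha_k\big)F(w_k).
\]
By supermartingale convergence, almost surely $\|w_k\|$ converges and $\sum_k\alpha_kF(w_k)<\infty$. So $F(w_k)\to0$, and hence $w_k\to0$, along a subsequence. The limit of $\|w_k\|$ is therefore zero, which proves part 2.

\emph{With the attack: two likely events.}
If $k\ge k_0$, $v_k\ge1/L$ and the first term attains the minimum in \eqref{eq_nu}, then
\begin{align}
u_{k+1}&=(1-L\alpha_k)u_k-\sgn(u_k)\omega_kY_k,\label{eq_u}\\
v_{k+1}&=v_k-\alpha_k+L\omega_k|u_k|Y_k.\label{eq_v}
\end{align}
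Let $\tilde u_k$ solve \eqref{eq_u} for all $k\ge k_0$, with $\tilde u_{k_0}=0$. By \eqref{eq_k0},
\[
|\tilde u_{k+1}|=\big|(1-L\alpha_k)|\tilde u_k|-\omega_kY_k\big|\le\max\{|\tilde u_k|-\omega_kY_k,\ U/2\}.
\]
Suppose $|\tilde u_{k+1}|>U$, and let $j\le k$ be the last index with $|\tilde u_j|\le U/2$. Then $-\sum_{l=j}^k\omega_lY_l>U/2$. Hoeffding's lemma gives $\E[e^{-xY}]\le e^{-xb+x^2R^2/2}\le1$ for $0\le x\le2b/R^2$. Since $\omega_l$ is non-increasing, for each fixed $j$ the process
\[
\exp\Big(-\frac{2b}{R^2\omega_j}\sum_{l=j}^k\omega_lY_l\Big),\qquad k\ge j,
\]
is a non-negative supermartingale with mean at most one. The maximal inequality, a union bound over $j$ and \eqref{eq_k0} show that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq_E1}
|\tilde u_k|\le U\quad\text{for all }k\ge k_0.
\end{equation}
Next, apply \eqref{eq_slln} to $\alpha_j(Y_j^2-\sigma^2)$. It shows that there is a constant $M\ge0$ such that, with probability at least $1-\delta/2$,
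\begin{equation}\label{eq_E2}
\sum_{j=k_0}^{k-1}\alpha_j\Big(\frac{LN}{2}Y_j^2-3\Big)\ge\Lambda T_k-M\quad\text{for all }k\ge k_0.
\end{equation}

\emph{With the attack: growth of the objective.}
Take $w_0:=(0,T_{k_0}+M+2/L)$. The first $k_0$ steps are noiseless with gradient $(0,1)$, and $F(w_{k_0})=M+3/(2L)$. Assume \eqref{eq_E1} and \eqref{eq_E2}. We prove by induction that, for $k\ge k_0$,
\begin{equation}\label{eq_ind}
u_k=\tilde u_k,\qquad v_k\ge\frac3{2L},\qquad F(w_k)\ge\Lambda T_k+\frac3{2L}.
\end{equation}
At $k_0$ this holds because \eqref{eq_E2} gives $M\ge\Lambda T_{k_0}$.

Suppose it holds up to $k$. Then $g_k=(Lu_k,1)$ and $\|g_k\|^2\le1+\eta^2$. By \eqref{eq_budget}, the first term attains the minimum in \eqref{eq_nu}. So \eqref{eq_u} and \eqref{eq_v} apply, and $u_{k+1}=\tilde u_{k+1}$. Convexity of $H$ gives
\begin{align*}
F(w_{k+1})-F(w_k)&\ge\langle g_k,w_{k+1}-w_k\rangle+\frac L2(u_{k+1}-u_k)^2\\
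&=-\alpha_k\|g_k\|^2+\frac L2(L\alpha_k|u_k|+\omega_kY_k)^2\ \ge\ \alpha_k\Big(\frac{LN}2Y_k^2-3\Big),
\end{align*}
where we used $\|g_k\|^2\le2$ and $L^2|u_k|\omega_kR\le\eta^2/2$. Summing from $k_0$ and using \eqref{eq_E2} gives the required bound on $F(w_{k+1})$.

As $|u_{k+1}|\le1/L$, it follows that $H(v_{k+1})\ge1/L$, that is, $|v_{k+1}|\ge3/(2L)$. By \eqref{eq_v} and \eqref{eq_k0}, $|v_{k+1}-v_k|\le3/(2L)$, so $v_{k+1}$ is non-negative. This proves \eqref{eq_ind}, and part 3 follows.
\end{proof}

\begin{remark}\label{rem_clock}
To make the law of $G$ depend only on the current point, add a noiseless coordinate $z$ with $z_0=1$, and add $\iota z^2/2$ to $F$, where $\iota=\min\{L,1/(2\alpha_0)\}$. The inputs remain collinear, and $z_k=\prod_{j<k}(1-\iota\alpha_j)$ decreases strictly to zero. So $k$ is a function of $w_k$. We compute \eqref{eq_nu} from the first two coordinates as before, and all three conclusions are unchanged.
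\end{remark}

\begin{remark}
Theorem~\ref{thm_single} verifies resilience for the two runs considered. Divergence also occurs for a rule that is resilient against \emph{every} one-node attack on the problem. Let $m\ge5$ be odd, let the $X_j$ be fair signs, and let $\Agg$ return the most frequent input. Its output is always one of the two honest values, so Assumption~\ref{ass_res} holds with $\alpha=0$ and $E=1$, and $A'=A$. A node that always uses $X_i=1$ produces a sign $Y$ with positive mean, and the proof above applies unchanged.
\end{remark}

\subsection{Attacks with a Given Bias Angle}
We next show that \eqref{eq_kappa} is sharp at intermediate angles. Call a run \emph{admissible} if it satisfies Assumptions~\ref{ass_F} and \ref{ass_angle}, together with \eqref{eq_mean} and \eqref{eq_moment} for $\rho=B'=1$ and $C'=0$. We will specify the vectors $A_k$ directly.

Every admissible run is a run of BRSGD under Assumptions~\ref{ass_G} and \ref{ass_res}, with $\alpha=0$, $E=1$ and $A=A'$. To see this, take $G=\nabla F\pm\sqrt{2A'F}\,e$ for a fixed unit vector $e$, let $\Agg$ return its first input, and let node 1 send $A_k$. The results of this subsection thus describe the limits of the assumptions, and do not concern a particular robust rule. We begin with convex objectives.

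\begin{theorem}\label{thm_convex}
Let $\mu=0$ and $\gamma\in(0,\pi/2)$, so that $\kappa=Lt^2$. Let Assumption~\ref{ass_lr} hold with $\liminf_k\alpha_kT_k>1/(\kappa A')$. There is an admissible run in $\R^3$ for which, on every sample path, $\|g_k\|\ge1$ for all $k$ and $F(w_k)\to\infty$.
\end{theorem}
\begin{proof}
Let $F(u,v):=\frac L2\|u\|^2+H(v)$ with $u\in\R^2$. Put $r:=1/(Lt)$ and $N:=1/\cos\gamma$, and choose $k_0$ with $\alpha_{k_0}N/t\le r$. Start at $(0,v_0)$ with $v_0\ge T_{k_0+1}+1/L$. Take $A_k=g_k$ for $k<k_0$, and $A_{k_0}=g_{k_0}\pm(r/\alpha_{k_0},0,0)$. Then $\|u_{k_0+1}\|=r$.

For $k>k_0$, let $\hat u:=u_k/r$, let $\hat u^\perp$ be its rotation through $\pi/2$, and set
\[
A_k:=\Big(\frac Nt\hat u\pm\nu_k\hat u^\perp,\ -N\Big),\qquad\alpha_k^2\nu_k^2:=r^2-\Big(r-\frac{\alpha_kN}{t}\Big)^2.
\]
This keeps $\|u_k\|=r$ and gives $v_{k+1}=v_k+N\alpha_k$, so $g_k=(\hat u/t,1)$. The mean $N(\hat u/t,-1)$ makes the angle $\gamma$ with $g_k$, and $\langle A_k,g_k\rangle=N(t^{-2}-1)=\|g_k\|^2$. Finally,
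\[
\|A_k\|^2=N^2+\frac{2N}{\kappa\alpha_k},\qquad F(w_k)\ge v_0+NT_k-(N+1)T_{k_0+1}-\frac1{2L}.
\]
We have $1/(\kappa\alpha_k)\le A'T_k$ for all but finitely many $k$. So \eqref{eq_moment} holds at every iteration, including $k_0$, once $v_0$ is large enough.
\end{proof}

For $\mu>0$ the attack must also exploit negative curvature. It will jump onto the concave side of a ridge, and then climb to the crest at the angle $\gamma$. The next lemma describes one such passage when $L=1$, in the coordinates $r=\|u\|$ and $v$.

For small $\varepsilon>0$ and $\varrho\in(0,1+\mu]$, define $\varphi_\varrho$ by $\varphi_\varrho(0)=0$ and
\[
\varphi_\varrho'(v):=\begin{cases}\min\{v,\mu(1-v)\}-\varepsilon,&0\le v\le1,\\-\varepsilon+(1-\varrho)(v-1),&1\le v\le1+\varepsilon.\end{cases}
\]
The function $\varphi_\varrho'$ is continuous, has slopes in $[-\mu,1]$, and has end values $-\varepsilon$ and $-\varrho\varepsilon$. On $[0,1]$ it does not depend on $\varrho$, and we write it as $\varphi'$. For small $\varepsilon$, integration gives
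\begin{equation}\label{eq_Gamma}
\varphi_\varrho\ge-1,\qquad\varphi_\varrho(1+\varepsilon)\ge\Gamma:=\frac{\mu}{2(1+\mu)}-\varepsilon-2\varepsilon^2>0.
\end{equation}

\begin{lemma}\label{lem_path}
Let $L=1$, $\mu\in(0,1]$ and $\gamma\in(0,\pi/2)$. For each small $\varepsilon$ there are points $0=v_0<\cdots<v_{J-1}=1<v_J=1+\varepsilon$, radii $r_j\ge0$ with $r_0=r_J=0$, vectors $D_j=(d_j,h_j)$ with $h_j=v_{j+1}-v_j$, and numbers $e_j\ge0$, such that:
\begin{enumerate}
\item $r_{j+1}^2=(r_j+d_j)^2+e_j^2$ for all $j<J$;
\item for all $j<J$, the vector $\bar g_j:=(r_j,\varphi'(v_j))$ has norm at least $\varepsilon$, and makes an angle of at most $\gamma$ with $-D_j$;
\item with $\xi_j:=\|D_j\|^2+e_j^2$ and $\Xi:=\sum_{j<J}\xi_j$, we have $2\Gamma/\Xi\to\kappa$ as $\varepsilon\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $v_1:=\mu/(\mu+t^2)$, which lies in $(\mu/(1+\mu),1)$. Choose a partition $v_1<\cdots<v_{J-2}:=1-2\varepsilon/\mu$ with gaps at most $\varepsilon$. At these points $\varphi'(v_j)=\mu(1-v_j)-\varepsilon\ge\varepsilon$. Set $d_0:=0$,
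\[
r_j:=\frac{\varphi'(v_j)}{t},\qquad d_j:=-\frac{h_j}{t}\qquad(1\le j\le J-2),
\]
and $r_{J-1}:=|r_{J-2}+d_{J-2}|=\bigO(\varepsilon)$ and $d_{J-1}:=-r_{J-1}$.

For part 1 we need $r_{j+1}\ge|r_j+d_j|$. This is clear for $j=0$, and holds with equality for $j=J-2$ and $j=J-1$. For the other indices, $h_j\le\varepsilon\le tr_j$, so
\[
0\le r_j-h_j/t\le r_j-\mu h_j/t=r_{j+1}.
\]

For part 2, note that $|\varphi'(v_j)|\ge\varepsilon$ for every $j<J$. For $j=0$ and $j=J-1$, the vector $-D_j$ is a positive multiple of $\bar g_j$. Otherwise $\bar g_j=r_j(1,t)$ and $-D_j=(h_j/t)(1,-t)$, and the angle between them is $\gamma$.

For part 3, part 1 gives $\xi_j=h_j^2+r_{j+1}^2-r_j^2-2r_jd_j$. The squared radii telescope, so
\[
\Xi=v_1^2+\sum_{j=1}^{J-1}h_j^2+\frac2{t^2}\sum_{j=1}^{J-2}\varphi'(v_j)h_j+2r_{J-1}^2.
\]
The second and fourth terms are $\bigO(\varepsilon)$, and the third contains a Riemann sum. Hence
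\[
\Xi\to v_1^2+\frac{\mu(1-v_1)^2}{t^2}=\frac{\mu}{\mu+t^2},\qquad\frac{2\Gamma}{\Xi}\to\frac{\mu+t^2}{1+\mu}=\kappa.\qedhere
\]
\end{proof}

We now join rescaled copies of this passage into a single objective.

\begin{theorem}\label{thm_ladder}
Let $\mu\in(0,L]$, $\gamma\in(0,\pi/2]$, $0<s<\kappa A'$ and $\delta\in(0,1)$. Let Assumption~\ref{ass_lr} hold with $Q_k\to\infty$. There are an admissible run in $\R^3$ and constants $c_0,C_0>0$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq_lower}
\|g_k\|^2\ge c_0\min\big\{\alpha_ie^{sQ_i}:\ i\ge k,\ T_i\le2T_k+C_0\big\}\quad\text{for all }k.
\end{equation}
Moreover, for any learning rates satisfying Assumption~\ref{ass_lr} with $s_*<\kappa A'$, there is an admissible run for which \eqref{eq_goal} fails and $\|g_k\|\to\infty$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Since $\kappa$ is continuous in $\gamma$, we may decrease $\gamma$ slightly and assume $\gamma<\pi/2$. Replacing $(F,A_k,\alpha_k)$ by $(F/L,A_k/L,L\alpha_k)$ preserves the iterates, and replaces $(\mu,A',\kappa,s)$ by $(\mu/L,A'/L,\kappa/L,s/L^2)$. So we may also assume $L=1$.

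By Lemma~\ref{lem_path}, we can fix $\varepsilon$ and $\eta\in(0,1)$ with
\begin{equation}\label{eq_choice}
\frac{2A'\Gamma}{\Xi}\cdot\frac{(1-\eta)^2}{1+\eta}\ge s.
\end{equation}
Each $-\langle\bar g_j,D_j\rangle$ is positive. We can therefore choose $\Lambda$ so large that the numbers $\tau_j:=\xi_j/\Lambda$ satisfy
\begin{equation}\label{eq_tau}
-\langle\bar g_j,D_j\rangle\ge\tau_j\|\bar g_j\|^2\qquad(j<J).
\end{equation}
Let $\tau:=\sum_j\tau_j=\Xi/\Lambda$, and choose $k_0$ with $\alpha_{k_0}\le\min_j\tau_j$.

\emph{An auxiliary chain.}
Consider a Markov chain on pairs $(n,j)$ with $n\ge0$ and $0\le j<J$, where $(n,J)$ means $(n+1,0)$. It is at $(0,0)$ at all times $k\le k_0$. At iteration $k\ge k_0$ it moves from $(n,j)$ to $(n,j+1)$ with probability $\alpha_k/\tau_j$, and otherwise stays.

Let $n_k$ be its first coordinate at time $k$, and let $S_k$ be the sum of $\tau_j$ over the moves made so far. Then $\tau n_k\le S_k<\tau(n_k+1)$. For $k\ge k_0$, the increment $S_{k+1}-S_k$ has conditional mean $\alpha_k$ and second moment at most $\tau\alpha_k$. By \eqref{eq_slln}, $\tau n_k/T_k\to1$ almost surely. Put $\theta_n:=\theta_0+(1+\eta)\tau n$. For every sufficiently large $\theta_0$, it follows that with probability at least $1-\delta$,
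\begin{equation}\label{eq_deadline}
T_k\le\theta_{n_k}\le2T_k+2\theta_0\quad\text{for all }k.
\end{equation}

\emph{The scales.}
Let $a(x):=\alpha_k$ for $x\in[T_k,T_{k+1})$, so that $\int_0^{T_k}a=Q_k$. Put $a_n:=a(\theta_n)$ and $f_0:=1$, and define $\ell_n>0$ and $f_{n+1}$ by
\[
\ell_n^2:=\frac{2A'(1-\eta)}{\Lambda}a_nf_n,\qquad f_{n+1}:=f_n+\Gamma\ell_n^2=(1+\beta a_n)f_n,
\]
where $\beta:=2A'(1-\eta)\Gamma/\Lambda$. Increase $\theta_0$ until $2A'a_0/\Lambda\le\eta$ and $\beta a_0\le\min\{\eta,\mu\}$. Since $a_n$ is non-increasing,
\[
\ell_n^2\le\eta f_n,\qquad\varrho_n:=\ell_{n+1}/\ell_n\le1+\mu.
\]
Using $\log(1+x)\ge(1-\eta)x$ on $[0,\eta]$, the monotonicity of $a$, and \eqref{eq_choice}, we get
\[
\log f_n\ge(1-\eta)\beta\sum_{l<n}a_l\ge\frac{(1-\eta)\beta}{(1+\eta)\tau}\int_{\theta_0}^{\theta_n}a\ge s\int_{\theta_0}^{\theta_n}a.
\]
Hence there is $c_3>0$ such that
\begin{equation}\label{eq_scale}
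\ell_n^2\ge c_3\,\alpha_ie^{sQ_i}\quad\text{whenever }\theta_n\in[T_i,T_{i+1}).
\end{equation}
Also $f_n\to\infty$, so $\sum_n\ell_n^2=\infty$, and therefore $\sum_n\ell_n=\infty$.

\emph{The objective.}
Let $y_0:=0$ and $y_{n+1}:=y_n+(1+\varepsilon)\ell_n$, so that $y_n\to\infty$. Define $\Psi(v):=1-\varepsilon\ell_0v$ for $v\le0$, and
\[
\Psi(y_n+\ell_nv):=\Psi(y_n)+\ell_n^2\varphi_{\varrho_n}(v),\qquad0\le v\le1+\varepsilon.
\]
Both one-sided derivatives at $y_n$ equal $-\varepsilon\ell_n$. So $\Psi'$ is continuous and piecewise linear, with slopes in $[-\mu,1]$. By \eqref{eq_Gamma}, $\Psi(y_n)\ge f_n$, and
\begin{equation}\label{eq_height}
\Psi\ge f_n-\ell_n^2\ge(1-\eta)f_n\quad\text{on }[y_n,y_{n+1}].
\end{equation}
Thus $F(u,v):=\frac12\|u\|^2+\Psi(v)$, with $u\in\R^2$, satisfies Assumption~\ref{ass_F}.

\emph{The run.}
Say that $(u,v)$ is in state $(n,j)$ if $\|u\|=\ell_nr_j$ and $v=y_n+\ell_nv_j$. Let $\hat u:=u/\|u\|$, or a fixed unit vector if $u=0$. The gradient at such a point is $\ell_n(r_j\hat u,\varphi'(v_j))$.

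If $k\ge k_0$, $w_k$ is in state $(n,j)$ and $T_k\le\theta_n$, set
\[
A_k:=\begin{cases}-\dfrac{\ell_n}{\alpha_k}\big(d_j\hat u\pm e_j\hat u^\perp,\ h_j\big)&\text{with probability }\alpha_k/\tau_j,\\[1ex]0&\text{otherwise}.\end{cases}
\]
In every other situation set $A_k:=g_k$, which meets all the requirements.

For the random rule, $\E_k[A_k]=-(\ell_n/\tau_j)(d_j\hat u,h_j)$. Assumption~\ref{ass_angle} follows from Lemma~\ref{lem_path}(2), and \eqref{eq_mean} with $\rho=1$ follows from \eqref{eq_tau}. Since $T_k\le\theta_n$, we have $\alpha_k\ge a_n$. So \eqref{eq_height} gives
\[
\E_k\|A_k\|^2=\frac{\ell_n^2\xi_j}{\alpha_k\tau_j}=\frac{\Lambda\ell_n^2}{\alpha_k}\le2A'(1-\eta)f_n\le2A'F(w_k).
\]
The run is therefore admissible.

Start from $w_0:=(0,-\varepsilon\ell_0T_{k_0})$. The first $k_0$ steps have $\|g_k\|=\varepsilon\ell_0$ and lead to the origin, which is in state $(0,0)$. By Lemma~\ref{lem_path}(1), a nonzero step of the random rule leads from state $(n,j)$ to state $(n,j+1)$. We drive the run and the auxiliary chain by the same randomness. On the event \eqref{eq_deadline} they agree for all $k\ge k_0$, and so $\|g_k\|\ge\varepsilon\ell_{n_k}$ for all $k$. By \eqref{eq_deadline}, the index $i$ with $\theta_{n_k}\in[T_i,T_{i+1})$ satisfies $i\ge k$ and $T_i\le2T_k+2\theta_0$. Now \eqref{eq_scale} proves \eqref{eq_lower}.

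\emph{Divergence.}
Suppose $s_*<\kappa A'$, and take $s$ strictly between them. Then $Z_\infty(s)<\infty$, which forces $Q_k\to\infty$. Moreover,
\[
e^{-sQ_k}=\sum_{j\ge k}\big(e^{-sQ_j}-e^{-sQ_{j+1}}\big)\le s\sum_{j\ge k}\alpha_j^2e^{-sQ_j}\le s\alpha_k\sum_{j\ge k}\alpha_je^{-sQ_j}.
\]
The last sum tends to zero, so $\alpha_ke^{sQ_k}\to\infty$. The right-hand side of \eqref{eq_lower} is thus a positive deterministic sequence tending to infinity, which gives both remaining claims.
\end{proof}

For $\mu>0$, Theorems~\ref{thm_upper} and \ref{thm_ladder} locate the threshold for every sequence satisfying Assumption~\ref{ass_lr}. Convergence is guaranteed when $\kappa A'<s_*$, and can fail when $\kappa A'>s_*$.

\section{Convergence Rate}\label{sec_rate}
We finish with polynomial learning rates. At the critical power $p=1/2$, the adversary changes the exponent of the convergence rate.

\begin{corollary}\label{cor_rate}
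Fix $L,A'>0$, $\mu\in[0,L]$ and $\gamma\in(0,\pi/2]$. Let $\alpha_k=c(k+1)^{-p}$ with $c>0$ and $p\in(0,1]$. Consider all runs satisfying \eqref{eq_mean}, \eqref{eq_moment} and Assumptions~\ref{ass_F} and \ref{ass_angle}.
\begin{enumerate}
\item If $p>1/2$, then \eqref{eq_goal} holds for every run.
\item If $p=1/2$ and $\kappa A'c^2<1/2$, then for every run and every $\epsilon>0$,
\begin{equation}\label{eq_rate}
\min_{k<K}\E\|g_k\|=\bigO\Big(K^{-\frac14+\frac{\kappa A'c^2}{2}+\epsilon}\Big).
\end{equation}
If $\mu>0$, then for each $\epsilon<0$ there is a run, independent of $K$, for which \eqref{eq_rate} is false.
\item If $p<1/2$, or if $p=1/2$ and $\kappa A'c^2>1/2$, then \eqref{eq_goal} fails for some run.
\item If $\gamma=\pi/2$, then $\epsilon=0$ is allowed in part 2. If $p=1/2$ and $LA'c^2=1/2$, then every run satisfies $\min_{k<K}\E\|g_k\|=\bigO((\log K)^{-1/2})$.
\end{enumerate}
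\end{corollary}
\begin{proof}
If $p>1/2$, then $s_*=\infty$ and Theorem~\ref{thm_upper} gives part 1.

If $p=1/2$, then $T_k\sim2c\sqrt k$ and $Q_k=c^2\log(k+1)+\bigO(1)$. So $Z_K(s)$ has order $K^{1/2-sc^2}$ when $sc^2<1/2$, has order $\log K$ when $sc^2=1/2$, and is bounded otherwise. In particular $s_*=1/(2c^2)$. The upper bounds in parts 2 and 4 follow from \eqref{eq_upper} and Jensen's inequality.

For these learning rates, the indices in \eqref{eq_lower} satisfy $k\le i=\bigO(k+1)$. Hence for $\mu>0$ and each $s\in(0,\kappa A')$, Theorem~\ref{thm_ladder} gives a run with
\[
\E\|g_k\|\ge c_4(k+1)^{-\frac14+\frac{sc^2}2}\quad\text{for all }k,
\]
for some $c_4>0$. Taking $s$ close to $\kappa A'$ completes part 2.

If $p<1/2$, then $Q_k$ grows like $k^{1-2p}$, so $s_*=0$, and also $\alpha_kT_k\to\infty$. In both cases of part 3 we therefore have $s_*<\kappa A'$ and $\lim_k\alpha_kT_k>1/(\kappa A')$. The claim follows from Theorem~\ref{thm_ladder} if $\mu>0$, from Theorem~\ref{thm_convex} if $\mu=0$ and $\gamma<\pi/2$, and from Theorem~\ref{thm_single} if $\gamma=\pi/2$.
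\end{proof}

For $\alpha_k=c/\sqrt{k+1}$, the critical value of $LA'c^2$ is thus $\cos^2(\gamma/2)$ for general smooth objectives, and $\frac12\cot^2(\gamma/2)$ for convex ones. Both equal $1/2$ at $\gamma=\pi/2$, which is all that resilience guarantees. The resilience angle $\alpha$ does not enter either threshold.

\section{Conclusion}\label{sec_conclusion}
Under expected smoothness, an attack that preserves Byzantine resilience can still make a convergent learning rate diverge. The cause is bias orthogonal to the gradient, which the resilience condition does not measure and which one node can create. Its exact cost is the constant \eqref{eq_kappa}. For polynomial learning rates, this determines precisely how far Theorem~\ref{thm_old} extends.

We have not settled the boundary case $\kappa A'=s_*$ in general, or the optimal rate below the threshold for convex objectives. Our examples also use the general noise model of Assumption~\ref{ass_G}, and it would be interesting to know whether the threshold moves when each honest gradient must come from a smooth sample loss.

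\end{document}
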